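# COLLAPSE AND CHAOS CAN BE UNDONE AT BOUNDED COST IN HOMOGENIZED TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how far the parameters of a deep random transformer must move before the network computes a prescribed map. In the continuous-depth model with resampled attention and MLP layers, two Lyapunov exponents determine whether nearby tokens collapse and whether gradients vanish or explode at initialization. Our main result is that neither exponent obstructs approximation near the initialization. Whatever their values, with high probability an update whose norm is independent of the depth makes the network approximate the identity, or any fixed noise-free transformer, together with its Jacobian. A single update works for all prompts of all lengths whose tokens avoid a given small cap of the sphere. Finite datasets can therefore be fitted within a depth-independent distance of initialization, even when the random network contracts them exponentially. The exponents return as sharp thresholds when each layer must be updated without looking at later layers. The cost of separating tokens is then bounded above the threshold, and at least of the order of the square root of the depth below it.

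## 1 INTRODUCTION

A deep transformer moves its tokens on a sphere like interacting particles (Geshkovski et al., 2025). With independent random layers the motion becomes a stochastic flow (Fedorov et al., 2026; Koubbi et al., 2026; Agazzi et al., 2026). Anonymous (2026) computed the two exponents of this flow at synchronized configurations. A transverse exponent decides whether nearby tokens merge, and a longitudinal exponent decides whether the gradients of early layers vanish. That work leaves open how the exponents change when the parameters move, and what they imply for learning.

Such thresholds matter because a collapsed or chaotic initialization is expected to become a worse starting point as depth increases. Every unit of depth contracts or stretches the input by a further factor. Repairing the network should then require a correction in every layer, so the nearest useful network should recede from the initialization.

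In this paper we show that it does not recede. The damage done by arbitrarily many random layers can be repaired by an update of bounded norm, because the layers can be made to cancel one another. We also identify a class of updates for which the expectation is correct, with exactly the known thresholds.

### 1.1 CONTRIBUTIONS

Let $d$ be the embedding dimension, $\kappa$ the MLP kernel, $\sigma_V$ the scale of the value matrices and $T$ the depth. The two exponents are

$$\lambda^\parallel=\tfrac12\big[(d-3)\kappa'(1)-(d-1)\kappa(1)\big]-\frac{\sigma_V^2}{d},\qquad \lambda^\perp=\lambda^\parallel-\frac{(d-3)\sigma_V^2}{2d}.$$

We measure an update by its total $L^2$ norm over all layers, with no normalization by depth.

- For all values of $\lambda^\perp$ and $\lambda^\parallel$, the distance from initialization to a network approximating a given target in $C^1$ is bounded in probability, uniformly in $T$ (Theorem 1). The approximation holds simultaneously for all context lengths. The distance needed to fit a finite dataset is bounded in the same way (Corollary 3).
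- Positive exponents are unstable under training. An update of arbitrarily small norm creates an open set of inputs that collapse exponentially, even in the chaotic phase (Proposition 4).
- Suppose each layer is updated using only the preceding ones. Then separating the tokens of a prompt has bounded cost if $\lambda^\perp>0$, and costs at least $c\sqrt T$ if $\lambda^\perp<0$. For separating one-token prompts the threshold is $\lambda^\parallel=0$ (Theorem 6).

### 1.2 RELATED WORK

Signal propagation at initialization has been used to predict trainability by Schoenholz et al. (2017), and for transformers by Noci et al. (2022) and Cowsik et al. (2024). Our starting point is Anonymous (2026), from which we take the model, the splitting of the Jacobian into two blocks, and the local drift inequalities used for Theorem 6. Scardala et al. (2026) present the same thresholds together with training experiments. The theorems in these works concern the initial network. Ours concern the networks in a ball around it.

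A second line of work proves controllability and interpolation for transformers (Geshkovski et al., 2024; Agrachev & Letrouit, 2026; Marcotte & Bruna, 2026). There the layers are chosen by the controller, and no long random flow has to be overcome. Our Lemma 17 is an elementary result of that kind. Interpolation near a random initialization is known in the kernel regime (Du et al., 2019; Allen-Zhu et al., 2019), where the width grows with the depth. Here the embedding dimension is fixed while $T\to\infty$.

Our proof draws on smooth ergodic theory. Lowering Lyapunov exponents by exchanging expanding and contracting directions is an idea of Mañé, developed by Bochi (2002) and Bochi & Viana (2005). Bonatti et al. (2003) create sinks by perturbing derivatives into homotheties. Bochi et al. (2014) prescribe the diagonal of a product along a flag, and Gorodetski & Kleptsyn (2021) find cancellations in parametrized random products. We need a quantitative form of these mechanisms, with finite total energy, control of all partial products, and an exactly prescribed final product. We combine it with time reversal and with the classical linearization argument for nearly conformal contractions (Sternberg, 1957).

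## 2 SETUP AND NOTATION

Let $d\ge3$, $n:=d-1$, $\mathbb S:=\mathbb S^{d-1}$ and $P_x:=I-xx^\top$. A prompt is a configuration $X\in\mathbb S^N$ of any length $N\ge1$. On configurations we use the norm $\|X\|:=\max_i|X^i|$ and the associated operator norms. For matrices, $\|\cdot\|$ is the operator norm and $|\cdot|$ the Frobenius norm.

Given a query-key matrix $H$, set

$$m_H^i(X):=\sum_kp^i_kX^k,\qquad p_k^i:=\frac{e^{\langle HX^i,X^k\rangle}}{\sum_le^{\langle HX^i,X^l\rangle}}.$$

A layer of the underlying network adds $\sqrt{\Delta t}\,Vm_H^i$ to token $i$ and normalizes. It then adds $\sqrt{\Delta t}$ times the output of a random MLP and normalizes again. The entries of $V$ and $H$ are independent centered Gaussians of variances $s:=\sigma_V^2/d$ and $\sigma_H^2/d$. The MLP has a Lipschitz activation $\varphi$, bias scales $\sigma_b,\sigma_c$, and covariance $\kappa(\langle x,y\rangle)I_d$, where

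$$\kappa(\langle x,y\rangle)=\mathbb E\big[\varphi(\langle u,x\rangle+u_0)\,\varphi(\langle u,y\rangle+u_0)\big]+\sigma_c^2,\qquad u\sim\mathcal N(0,I_d/d),\quad u_0\sim\mathcal N(0,\sigma_b^2).$$

We assume throughout that

$$\kappa\in C^\infty([-1,1]),\qquad\kappa(0)>0,\qquad\kappa'(0)>0.\tag{1}$$

This holds for GELU and SiLU at every scale, with or without biases, and for tanh when $\sigma_b>0$. The kernel has an expansion $\sum_jk_jr^j$ with $k_j\ge0$ (Anonymous, 2026, Lemma 10). Its reproducing kernel Hilbert space $\mathcal H_\kappa$ therefore contains the homogeneous polynomials of degree $j$ whenever $k_j>0$. By (1), it contains the affine functions.

Let $\mathcal H$ be the Hilbert space of pairs $e=(f,U)$, where $f\in\mathcal H_\kappa^d$ and $U$ is a $d\times d$ matrix function of $H$, with $|e|^2=\|f\|_\kappa^2+\mathbb E_H|U(H)|^2$. Each $e$ defines a vector field

$$\mathcal V_e^i(X):=P_{X^i}\Big(f(X^i)+\sqrt s\,\mathbb E_H\big[U(H)\,m_H^i(X)\big]\Big).$$

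Let $(e_j)$ be an orthonormal basis of $\mathcal H$, and let $\omega=(\omega^j)$ be independent Brownian motions. An *update* is an element $h\in L^2([0,T];\mathcal H)$, and its *cost* is $\|h\|:=(\int_0^T|h_t|^2dt)^{1/2}$. The updated network is the flow $\Phi^h_t$ of

$$dX_t^i=\sum_j\mathcal V^i_{e_j}(X_t)\,d\omega^j_t+\mathcal V^i_{h_t}(X_t)\,dt-\tfrac12X_t^i\sum_j|\mathcal V^i_{e_j}(X_t)|^2\,dt.\tag{2}$$

For $h=0$ this is equation 5 of Anonymous (2026). The same $\omega$ and $h$ act on all prompts. We write $\Phi^h_{t,t'}$ for the flow between two depths and $\phi^h_t$ for the one-token flow. As in training, $h$ may depend on the whole initialization $\omega$. Appendix A constructs the flow for all $h$ simultaneously.

In the discrete network, $h_t=(f,U)$ corresponds to adding $\sqrt{s\Delta t}\,U(H)$ to the value matrix, and to shifting the MLP output weights so that the MLP changes by $\sqrt{\Delta t}\,f$. Thus $\|h\|$ is the continuum version of the Euclidean distance between parameter vectors, each parameter being measured in units of its initial standard deviation.

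Our class of targets $\mathcal T$ consists of the finite compositions of time-one maps of fields $\mathcal V_e$. These are the noise-free transformers with piecewise constant weights. They form a group and act on prompts of every length. For a compact set $K\subset\mathbb S$, we compare two networks through

$$\|F-F'\|_K:=\sup_{N\ge1}\ \sup_{X\in K^N}\Big(\|F(X)-F'(X)\|+\|DF(X)-DF'(X)\|\Big).$$

## 3 MAIN RESULTS

We first describe the heuristic that our result contradicts. The logarithm of the distance between two nearby tokens evolves as $\lambda^\perp t+\sigma B_t$, where $B$ is a standard Brownian motion and $\sigma$ is a constant. An update of cost $R$ should shift $B_T$ by at most $R\sqrt T$. Keeping the distance of order one would then require $R\gtrsim|\lambda^\perp|\sqrt T/\sigma$.

This argument overlooks that $B$ is the noise sampled along the trajectory of the tokens. A cheap update can move them to another trajectory, along which the same layers act very differently.

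Define the distance from the initialization to a target by

$$\mathsf D_T(F,K,\varepsilon):=\inf\big\{\|h\|:\ \|\Phi_T^h-F\|_K<\varepsilon\big\}.$$

**Theorem 1.** *Assume (1), and let $\sigma_V,\sigma_H\ge0$ be arbitrary. For every $F\in\mathcal T$, every compact $K\subsetneq\mathbb S$ and all $\varepsilon,\delta>0$, there is $R<\infty$ such that*

$$\mathbb P\big(\mathsf D_T(F,K,\varepsilon)\le R\big)\ge1-\delta\qquad\text{for every }T\ge1.$$

**Remark 2.** The set $K$ may be any finite vocabulary, or the complement of an arbitrarily small open cap. For $F=\mathrm{id}$, the update uses no data and brings the input-output Jacobian within $\varepsilon$ of the identity at every prompt over $K$. The critical cases $\lambda^\perp=0$ and $\lambda^\parallel=0$ are included.

*Proof sketch.* A short initial block compresses $K$ into a small neighbourhood of one point. A short final block expands this neighbourhood and applies $F$. It remains to make all intermediate layers act almost as the identity on a neighbourhood whose radius does not depend on $T$.

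At a synchronized prompt the Jacobian consists of two random matrix products, which updates can steer independently. We cut the depth into geometrically growing blocks. Near the middle of each block, one small rotation makes the anisotropies of its two halves cancel. The squared costs of these rotations are summable. The remaining logarithmic error has order $\sqrt T$, and a control of size $T^{-1/2}$ per unit depth removes it at bounded cost.

After this update, the two products over the first half of the network are exactly scalar contractions. They stay close enough to scalar matrices along the way for the nonlinear errors to be summable. The inverse flow has the same linearization in law, so the same construction applies to the second half, read backwards from the output. We join the two trajectories in the middle. The second half then expands by exactly the factors by which the first half contracted. Appendices A–C give the full proof.

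Call a finite dataset of prompts with token labels in $\mathbb S$ *admissible* if the prompts have distinct empirical measures and equal tokens within a prompt have equal labels. These conditions account for the symmetries of attention. A token may receive different labels in different prompts. A network *$\varepsilon$-fits* the dataset if every output token is at distance less than $\varepsilon$ from its label.

**Corollary 3.** *Suppose also that $\varphi$ is not affine and $\sigma_V>0$. For every admissible dataset and all $\varepsilon,\delta>0$, there is $R<\infty$ such that, for every $T\ge1$, with probability at least $1-\delta$ some update of cost at most $R$ makes the network $\varepsilon$-fit the dataset.*

The same construction shows that the non-synchronization theorem of Anonymous (2026, Theorem 1(i)) does not survive arbitrarily small updates.

**Proposition 4.** *Fix $x_0\in\mathbb S$. Almost surely, for every $\varepsilon>0$ there are $r>0$ and $h\in L^2(\mathbb R_+;\mathcal H)$ with $\|h\|<\varepsilon$ such that the following holds. For every prompt contained in the ball of radius $r$ around $x_0$, all tokens approach $\phi^0_t(x_0)$ exponentially fast under $\Phi^h_t$.*

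Corollary 3 and Proposition 4 are proved in Appendix C.

## 4 THRESHOLDS FOR FORWARD-ONLY TRAINING

The update in Theorem 1 uses later layers to decide how to change earlier ones. We now show that this is necessary.

**Definition 5.** An update is *forward-only* if it is progressively measurable for the filtration of $\omega$. It may depend on the data and labels in any way. Let $\mathsf D_T^{\to}$ be the infimum of those $R$ for which a forward-only update with $\|h\|\le R$ almost surely $\varepsilon$-fits a given dataset with probability at least $1/2$.

This class models greedy layerwise training. Fix distinct points $X^1,\dots,X^N$ and labels $Y^1,\dots,Y^N$ with $\max_{i,j}|Y^i-Y^j|>2\varepsilon$. In the *token task* the points form a single prompt, and we set $\lambda:=\lambda^\perp$. In the *prompt task* each point is a separate one-token prompt, and we set $\lambda:=\lambda^\parallel$.

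**Theorem 6.** *Under the assumptions of Corollary 3, the following holds for both tasks.*

*(i) If $\lambda>0$, then $\sup_{T\ge1}\mathsf D_T^\to<\infty$.*

*(ii) If $\lambda<0$, there is $c>0$ such that the initial network $\varepsilon$-fits the task with probability at most $4e^{-cT}$, and $(\mathsf D_T^\to)^2\ge cT-\log16$.*

The proof is in Appendix D. In the regime $\lambda^\perp<0<\lambda^\parallel$ singled out by Anonymous (2026), forward-only training solves the prompt task at bounded cost but not the token task. Unrestricted updates solve both, in every regime. When $\lambda<0$, the set of fitting networks has exponentially small probability, yet it passes within a bounded distance of most initializations.

**Remark 7.** For $F=\mathrm{id}$, nonempty $K$ and $\varepsilon\le1/2$, the approximation in Theorem 1 has forward-only cost at least of order $\sqrt T$ for all initialization scales. By Lemma 10, the log-determinant of the one-token Jacobian is Gaussian, with negative mean proportional to $T$ and variance proportional to $T$. It lies in a bounded interval with exponentially small probability, and inequality (9) applies.

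## 5 CONCLUSION

We have shown that the distance from a random homogenized transformer to a fixed target stays bounded as the depth grows, in the collapsed, critical and chaotic regimes alike. The Lyapunov thresholds instead decide the cost of updates that cannot see later layers. In this model, a loss of trainability with depth cannot be explained by an absence of nearby solutions.

**Limitations and future work.** Theorem 1 is an existence result. It does not say that gradient descent finds the update, and we have not tracked the dependence of $R$ on $d$ or $\varepsilon$. We work in the continuous-depth model with infinite MLP width, and (1) excludes ReLU. We do not treat causal masks or the case $\lambda=0$ of Theorem 6. It would be interesting to know whether the distance needed to fit a fixed dataset tends to zero with depth.

## REFERENCES

A. Agazzi, G. Bruno, E. Mosig García, S. Saviozzi, and M. Romito. Stochastic scaling limits and synchronization by noise in deep transformer models. arXiv:2604.26898, 2026.

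A. Agrachev and C. Letrouit. Generic controllability of equivariant systems and applications to particle systems and neural networks. *Ann. Inst. H. Poincaré C*, 43, 2026.

Z. Allen-Zhu, Y. Li, and Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.

Anonymous. Clustering thresholds for homogenized transformers. Submitted to ICLR 2027, 2026.

P. H. Baxendale. Statistical equilibrium and two-point motion for a stochastic flow of diffeomorphisms. In *Spatial Stochastic Processes*. Birkhäuser, 1991.

J. Bochi. Genericity of zero Lyapunov exponents. *Ergodic Theory Dynam. Systems*, 22, 2002.

J. Bochi, C. Bonatti, and L. J. Díaz. Robust vanishing of all Lyapunov exponents for iterated function systems. *Math. Z.*, 276, 2014.

J. Bochi and M. Viana. The Lyapunov exponents of generic volume-preserving and symplectic maps. *Ann. of Math.*, 161, 2005.

C. Bonatti, L. J. Díaz, and E. R. Pujals. A $C^1$-generic dichotomy for diffeomorphisms: weak forms of hyperbolicity or infinitely many sinks or sources. *Ann. of Math.*, 158, 2003.

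A. Cowsik, T. Nebabu, X.-L. Qi, and S. Ganguli. Geometric dynamics of signal propagation predict trainability of transformers. arXiv:2403.02579, 2024.

S. Du, J. Lee, H. Li, L. Wang, and X. Zhai. Gradient descent finds global minima of deep neural networks. *ICML*, 2019.

L. Fedorov, M. E. Sander, R. Elie, P. Marion, and M. Laurière. Clustering in deep stochastic transformers. *ICML*, 2026.

P. K. Friz and M. Hairer. *A Course on Rough Paths*, 2nd edition. Springer, 2020.

B. Geshkovski, C. Letrouit, Y. Polyanskiy, and P. Rigollet. A mathematical perspective on transformers. *Bull. Amer. Math. Soc.*, 62, 2025.

B. Geshkovski, P. Rigollet, and D. Ruiz-Balet. Measure-to-measure interpolation using transformers. arXiv:2411.04551, 2024.

A. Gorodetski and V. Kleptsyn. Parametric Furstenberg theorem on random products of $SL(2,\mathbb R)$ matrices. *Adv. Math.*, 378, 2021.

H. Koubbi, B. Geshkovski, and P. Rigollet. Homogenized transformers. arXiv:2604.01978, 2026.

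H. Kunita. *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press, 1990.

Y. Le Jan. On isotropic Brownian motions. *Z. Wahrsch. Verw. Gebiete*, 70, 1985.

T. Lyons. Differential equations driven by rough signals. *Rev. Mat. Iberoamericana*, 14, 1998.

S. Marcotte and J. Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981, 2026.

C. M. Newman. The distribution of Lyapunov exponents: exact results for random matrices. *Comm. Math. Phys.*, 103, 1986.

L. Noci, S. Anagnostidis, L. Biggio, A. Orvieto, S. P. Singh, and A. Lucchi. Signal propagation in transformers: theoretical perspectives and the role of rank collapse. *NeurIPS*, 2022.

M. Scardala, M. Romito, A. Agazzi, and G. Bruno. Clustering and trainability thresholds for deep stochastic transformers. arXiv:2612.46652, 2026.

S. S. Schoenholz, J. Gilmer, S. Ganguli, and J. Sohl-Dickstein. Deep information propagation. *ICLR*, 2017.

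S. Sternberg. Local contractions and a theorem of Poincaré. *Amer. J. Math.*, 79, 1957.

## A THE FLOW AND ITS LINEARIZATION

In Appendices A–C, constants $c,C$ never depend on $N$ or $T$. We write $O_P(1)$ for a family of random variables that is tight as the depth varies. The probability space is enlarged when auxiliary randomness is needed.

**Regularity of the coefficients.** Extend the fields to $(\mathbb R^d)^N$ using a fixed smooth cutoff in each token. The basis $(e_j)$ can be chosen so that

$$\|\mathcal V_{e_j}\|_{C^k}\le C_k\,j^{-2}\qquad\text{for all }j,k,N.\tag{3}$$

For the MLP, take spherical harmonics normalized in $\mathcal H_\kappa$. The eigenvalues of a smooth kernel decay faster than any power of the degree, and hence so do the $C^k$ norms of these functions.

For attention, take Hermite polynomials in $H$ times matrix units. The derivatives of a softmax average in its logits are joint cumulants under the softmax weights. Every mixed derivative of $m^i_H(X)$ in $(H,X)$ is therefore bounded by a polynomial in $|H|$, uniformly in $N$. Integrating by parts against powers of the Ornstein–Uhlenbeck operator shows that the Hermite coefficients of $m_H^i$ and of its $X$-derivatives decay faster than any power of the degree. Ordering both families by degree gives (3).

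In Stratonovich form, (2) reads

$$dX=\sum_j\mathcal V_{e_j}(X)\circ d\omega^j+\big(\mathcal V_{h_t}+\beta\big)(X)\,dt,\qquad\beta^i:=-\tfrac12P_{X^i}\sum_jD\mathcal V^i_{e_j}[\mathcal V_{e_j}].\tag{4}$$

**Lemma 8.** *Almost surely, (4) defines flows of $C^2$ diffeomorphisms for all $h$ and $N$ at once. They are continuous in $h$ for $\|\cdot\|_{\mathbb S}$, solve (2) when $h$ is forward-only, and have the following properties.*

*(i) There are identically distributed variables $\mathsf R_t\ge1$, with all moments finite, such that for $t\le t'\le t+3$ the first two derivatives of $\Phi^h_{t,t'}$ and of its inverse are bounded by $\exp(C(\mathsf R_t+\|h\|)^3)$.*

*(ii) $\Phi_t^{h+h'}=\Phi_t^h\circ\Xi_t$, where $\Xi_0=\mathrm{id}$ and $\dot\Xi_t=D\Phi^h_t(\Xi_t)^{-1}\,\mathcal V_{h'_t}(\Phi_t^h(\Xi_t))$.*

*(iii) The flow $t\mapsto(\Phi^h_{T-t,T})^{-1}$ solves (4) with noise $\omega_{T-t}-\omega_T$, update $-h_{T-t}$ and drift $-\beta$.*

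*(iv) For $F\in\mathcal T$ there are deterministic updates $h^\theta$ on $[0,\theta]$ such that $\|\Phi_\theta^{h^\theta}-F\|_{\mathbb S}\to0$ in probability as $\theta\downarrow0$.*

*The same statements hold with $\beta$ replaced by $-\beta$.*

*Proof.* We use Lyons' continuity theorem (Lyons, 1998; Friz & Hairer, 2020, Chapters 8–9). It states that a differential equation in a Banach space with $C^3_b$ vector fields, driven by a geometric $\frac25$-Hölder rough path, has a unique solution. The solution is $\frac25$-Hölder in time and locally Lipschitz in the driver and the initial point, with constants depending only on the norms involved. For Brownian drivers it is the Stratonovich solution.

Regard $\omega$ as a path in the space with norm $\sum_jj^{-2}|y_j|$. Its componentwise Stratonovich iterated integrals define a geometric rough path. Let $\mathsf R_t$ be one plus its homogeneous norm on $[t,t+3]$. All moments of $\mathsf R_t$ are finite, by Minkowski's inequality and the finite-dimensional case. Translation by $\int h$ is continuous in $h$ and gives a rough path of norm at most $C(\mathsf R_t+\|h\|)$.

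By (3), the theorem applies uniformly in $N$ to (4) together with its first two variational equations, cut off where the variations exceed $2$ in norm. Variations starting in the unit ball do not reach the cutoff on intervals of length $c(\mathsf R_t+\|h\|)^{-3}$. For smooth drivers the variations are the derivatives of the flow, and uniform convergence extends this to the limit. Composing the short intervals proves (i) and the continuity statement.

Properties (ii) and (iii) hold for smooth drivers by the chain rule and pass to the limit. Property (ii) is the decomposition formula of Kunita (1990). For (iv), write $F$ as the time-one map of $\mathcal V_{k_t}$ with $k$ piecewise constant, and set $h^\theta_t:=\theta^{-1}k_{t/\theta}$. After rescaling time, the drift is $\theta\beta$ and the driver has the law of $\sqrt\theta\,\omega+\int k$. Continuity gives the claim. □

Because of $\beta$, the attention flow need not be reversible in law. The next lemma shows that its linearization at synchronized prompts does not detect this.

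**Lemma 9.** *We have $\|\beta(X)\|\le C\max_{i,k}|X^i-X^k|^2$. In particular, $\beta$ and its tangential derivative vanish at synchronized prompts.*

*Proof.* The MLP part of $\beta^i$ is a rotation-invariant tangent field of $X^i$ alone, so it is zero. By Parseval's identity, the sum over the attention basis is an expectation over $(V,H)$ for the field $P_{X^i}Vm^i$, where $m^i=m^i_H(X)$.

Differentiating the projection gives the tangential term $-\langle X^i,Vm^i\rangle P_{X^i}Vm^i$, which has mean zero. Differentiating $m^i$ and using $\mathbb E_V[VAVm]=sA^\top m$ gives

$$\beta^i=-\frac s2P_{X^i}\,\mathbb E_H\sum_kP_{X^k}(\partial_km^i)^\top m^k,$$

where

$$\partial_km^i=p_k^iI+p^i_k(X^k-m^i)(HX^i)^\top+\mathbf 1_{i=k}\sum_lp^i_l(X^l-m^i)(X^l-m^i)^\top H.\tag{5}$$

Let $\Delta$ be the diameter of $X$. Inner products between convex combinations of tokens are $1-O(\Delta^2)$, so $\langle X^l-m^i,m^k\rangle=O(\Delta^2)$. The last two terms of (5) therefore contribute $O(|H|\Delta^2)$. The first contributes

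$$\sum_kp_k^iP_{X^k}m^k=\sum_kp_k^i(m^k-m^i)+O(\Delta^2).$$

The derivative of the softmax average in its query is the covariance term in (5), so $|m^k-m^i|\le|H|\Delta^3$. Averaging over $H$ completes the proof. □

At a synchronized prompt, (5) reduces to $I/N$. For every update, the Jacobian at $(x,\dots,x)$ consequently has the form

$$(D\Phi_t^h\,w)^i=J_t^\parallel\bar w+J_t^\perp(w^i-\bar w),\qquad\bar w:=\frac1N\sum_kw^k.\tag{6}$$

The two *blocks* $J_t^\parallel,J_t^\perp$ are orientation-preserving maps from $T_x\mathbb S$ to $T_{\phi^h_t(x)}\mathbb S$ that do not depend on $N$. The operator (6) has norm at most $\|J_t^\parallel\|+2\|J_t^\perp\|$. For $\bullet\in\{\perp,\parallel\}$ set

$$a:=\kappa(1)+s,\qquad b^\perp:=\kappa'(1),\qquad b^\parallel:=\kappa'(1)+s,\qquad\mu^\bullet:=\tfrac12(na+b^\bullet).$$

Since $a>s$, we have for all initialization scales

$$0<\mu^\perp\le\mu^\parallel<2\mu^\perp.\tag{7}$$

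A *frame* at $x$ is a positively oriented isometry $O:\mathbb R^n\to T_x\mathbb S$.

**Lemma 10.** *Let $h=0$, and let $O_t$ be a parallel frame along $x_t=\phi^0_t(x)$. For each block, $G_t:=e^{\mu^\bullet t}O_t^\top J_t^\bullet O_0$ solves*

$$dG_t=\big(\sqrt{b^\bullet}\,dZ_t-\sqrt a\,dB^0_t\,I\big)\circ G_t,\qquad G_0=I,\tag{8}$$

*where $B^0$ and the entries of the $n\times n$ matrix $Z$ are independent standard Brownian motions. The same holds for the flow with drift $-\beta$.*

*Proof.* We refine the computation of Anonymous (2026, Propositions 27 and 29). The one-token equation is $dx=P_x\,dB-\frac{na}2x\,dt$, where $B$ is a Brownian motion in $\mathbb R^d$ of variance $a$. Differentiating (2), a vector $z_t=J^\bullet_tz_0$ satisfies, up to a multiple of $x\,dt$,

$$dz=-z\langle x,dB\rangle-x\langle z,dB\rangle+\sqrt{b^\bullet}\,O\,dZ\,O^\top z-\tfrac{na}2z\,dt.$$

The term in $Z$ is the tangential derivative of the driving field. The MLP contributes variance $\kappa'(1)$ to it, and attention contributes variance $s$ in the longitudinal block only. Both contributions are uncorrelated with the value of the field at $x$, so $Z$ is independent of $B$.

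Parallel transport satisfies $dO=-x\,dB^\top O-\frac a2O\,dt$. Itô's product rule then gives, for $\zeta=O^\top z$,

$$d\zeta=\big(\sqrt{b^\bullet}\,dZ-\langle x,dB\rangle I\big)\zeta-\tfrac{(n-1)a}2\zeta\,dt.$$

Passing to Stratonovich form subtracts a further $(a+b^\bullet)/2$ from the drift, for a total of $-\mu^\bullet$. This proves (8). The last claim follows from Lemma 9. □

Let $\varrho(q)$ be the distance from $I$ to $q\in GL_n^+$ for the length $\int|\dot q_tq_t^{-1}|\,dt$. It is subadditive under products and invariant under inversion and orthogonal conjugation. Moreover,

$$\log\|q^{\pm1}\|\le\varrho(q)\le C+C\log\max(\|q\|,\|q^{-1}\|),\qquad\varrho(e^v)\le|v|.$$

**Lemma 11.** *Let $\tau\in[\frac12,3]$ and $x\in\mathbb S$. The following holds for either sign of $\beta$.*

*(i) For every $y\in\mathbb S$ there is an update with $\phi^h_\tau(x)=y$ and $|h_t|\le C\sup\|D\phi^0_t\|$.*

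*(ii) Let $h$ be an update with blocks $J_t^\bullet$ at $x$. Let $q^\perp,q^\parallel\in GL^+(T_x\mathbb S)$, with $q^\perp=q^\parallel$ if $s=0$. There is $h'$ such that $h+h'$ has the same one-token trajectory from $x$, has final blocks $J_\tau^\bullet q^\bullet$, and*

$$|h_t'|\le C\sum_\bullet\|J_t^\bullet\|\,\|(J_t^\bullet)^{-1}\|\,\varrho(q^\bullet).$$

*Proof.* For (i), let $\chi_t$ be a shortest geodesic from $x$ to $(\phi^0_\tau)^{-1}(y)$. Take $U=0$, and let $f_t$ be the constant function $D\phi_t^0(\chi_t)\dot\chi_t$. By Lemma 8(ii), $\phi_t^h(x)=\phi_t^0(\chi_t)$.

For (ii), let $q_t^\bullet$ be shortest paths of constant speed from $I$ to $q^\bullet$, and let $y_t:=\phi_t^h(x)$. Define $A_t^\bullet:=J_t^\bullet\dot q_t^\bullet(q_t^\bullet)^{-1}(J_t^\bullet)^{-1}$ on $T_{y_t}\mathbb S$, extended by $A_t^\bullet y_t=0$. Take $h'_t=(f,U)$ with

$$f(y)=A_t^\perp y,\qquad U\equiv s^{-1/2}(A_t^\parallel-A_t^\perp),$$

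and $U=0$ if $s=0$. The field $\mathcal V_{h_t'}$ vanishes at $(y_t,\dots,y_t)$, and its derivative there has blocks $A_t^\bullet$. The map $\Xi_t$ of Lemma 8(ii) therefore fixes $(x,\dots,x)$, and its derivative has blocks $q_t^\bullet$. □

## B CANCELLATION IN RANDOM MATRIX PRODUCTS

Fix one block, write $b=b^\bullet>0$, and let $G_t$ solve (8). Set $G_{k,l}:=G_lG_k^{-1}$, $g_k:=G_{k,k+1}$, and

$$\Gamma_k:=\sup_{k\le t\le k+1}\|G_{k,t}\|\,\|G_{k,t}^{-1}\|.$$

The pairs $(g_k,\Gamma_k)$ are i.i.d., and $\|g_k^{\pm1}\|$ and $\Gamma_k$ have all moments. The law of $g_k$ is invariant under orthogonal conjugation. It is also invariant under inversion, by time reversal of the driftless equation (8).

A sequence of *kicks* is a sequence $q_k\in GL_n^+$. Its product and energy are

$$G^q_k:=g_{k-1}q_{k-1}\cdots g_0q_0,\qquad\mathcal E(q):=\sum_k\Gamma_k^2\,\varrho(q_k)^2.$$

We use the QR decomposition $Qe^\Lambda W$, with $Q\in SO(n)$, $\Lambda$ diagonal and $W$ unit upper triangular. For a rotation $R$ independent of $G$, write $G_kR=Q_ke^{\Lambda_k}W_k$.

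**Lemma 12.** *The process $\Lambda_k$ is a random walk whose increments have all exponential moments, and $\mathbb E[\Lambda^j_k-\Lambda_k^{j+1}]=bk$. For diagonal $v$, the kicks $q_k=Q_ke^vQ_k^\top$ give*

$$G_k^qR=Q_ke^{\Lambda_k+kv}W_k^v,\qquad\text{where}\qquad\mathbb E\sup_{k\ge0}\ \sup_{\|v\|\le b/4}\varrho(W_k^v)\le C.$$

*Proof.* By conjugation invariance, the matrices $Q_k^\top g_kQ_k$ are i.i.d. copies of $g_0$. Hence $g_kQ_k=Q_{k+1}e^{\xi_k}w_k$, where the diagonal and unipotent factors $(\xi_k,w_k)$ are i.i.d., and $\Lambda_k=\sum_{l<k}\xi_l$.

By Itô's formula, the log-volume of the image of a $j$-frame under (8) has drift $bj(n-j)/2$, as in Le Jan (1985) and Newman (1986). Over one step this log-volume is $\xi^1+\dots+\xi^j$, which gives the stated gaps.

Induction yields the product formula, with $W^v_0=I$ and

$$W_{k+1}^v=w_k^v\,W_k^v,\qquad w_k^v:=e^{-\Lambda_k-(k+1)v}\,w_k\,e^{\Lambda_k+(k+1)v}.$$

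Choose $p\in(0,1]$ so small that $\mathbb Ee^{-p(\xi^i-\xi^j)}\le e^{-3pb/4}$ for all $i<j$. Unit upper triangular matrices satisfy $\varrho(w)\le C|w-I|^p$. Thus, for $\|v\|\le b/4$,

$$\varrho(w_k^v)\le C|w_k|^p\,e^{pbk/2}\sum_{i<j}e^{-p(\Lambda_k^i-\Lambda_k^j)}.$$

Since $w_k$ is independent of $\Lambda_k$, the right side has expectation at most $Ce^{-pbk/4}$. Summing over $k$ proves the bound. □

A *sign matrix* is a diagonal element of $SO(n)$.

**Lemma 13.** *Let $R,R'$ be independent Haar rotations, independent of $G$. With probability at least $1-C/\ell$, the orthogonal factors $Q$ of $G_\ell R$ and $Q'$ of $G_\ell R'$ satisfy $|Q'\Sigma-Q|\le Ce^{-b\ell/4}$ for some sign matrix $\Sigma$.*

*Proof.* Write $G_\ell R'=Qe^\Lambda WO$, where $O=R^\top R'$ is Haar and independent of $(Q,\Lambda,W)$. Almost surely $WO=\bar WA$, with $\bar W$ unit lower triangular and $A$ upper triangular. The entries of $\bar W$ are minors of $WO$ divided by leading principal minors.

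The first $j$ rows of $W$ span a volume of at least one. The $j$-th leading minor of $WO$ therefore stochastically dominates that of $O$ in absolute value. The latter is a ratio of Gaussian determinants and has an integrable logarithm. Together with Lemma 12, this gives $\mathbb E\log|\bar W|\le C$.

By the inequalities of Markov and Chebyshev, with probability at least $1-C/\ell$ we have $|\bar W|\le e^{b\ell/4}$ and $\Lambda^j-\Lambda^{j+1}\ge b\ell/2$ for all $j$. On this event $|e^\Lambda\bar We^{-\Lambda}-I|\le Ce^{-b\ell/4}$. The claim follows from $G_\ell R'=Q\,(e^\Lambda\bar We^{-\Lambda})\,e^\Lambda A$, since $e^\Lambda A$ is upper triangular. □

**Lemma 14.** *Let $\alpha:=1/(12n^2)$. For every integer $L\ge1$ there are kicks $q_0,\dots,q_{2L-1}$, of which one is a rotation and the others equal $I$, such that*

$$\mathbb E\,\varrho(G^q_{2L})\le C\sqrt L,\qquad\mathbb P\big(\mathcal E(q)>CL^{-\alpha}\big)\le CL^{-1/6}.$$

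*Proof.* Let $R,R_0,R_1,\dots$ be independent Haar rotations, and write

$$G_k=Q_ke^{\Lambda_k}W_k,\qquad G_{k,2L}^{-1}R=Q_k'e^{\Lambda_k'}W_k'.$$

By inversion invariance, Lemmas 12 and 13 apply to the second product as $k$ decreases. For a sign matrix $\Sigma$, the single kick $q_k=Q_k'\Sigma Q_k^\top$ gives

$$G_{2L}^q=R\,(W_k')^{-1}\,\Sigma\,e^{\Lambda_k-\Lambda_k'}\,W_k.$$

For $L\le k\le L+\sqrt L$, the means of $\Lambda_k$ and $\Lambda'_k$ differ by $O(\sqrt L)$. Doob's inequality and Lemma 12 therefore give the first bound, however $k$ in this range and $\Sigma$ are chosen. We choose them to minimize $\varrho(q_k)$.

To bound the minimum, set $\ell:=\lfloor L^{1/3}\rfloor$, $J:=\lfloor L^{1/6}\rfloor$ and $k_j:=L+j\ell$. For $0\le j<J$, let $\tilde Q_j$ be the orthogonal factor of $G_{k_j,k_{j+1}}^{-1}R_j$. It is Haar, and independent of $(g_l)_{l<k_j}$ and $(R_i)_{i<j}$. The rotations $\tilde Q_jQ_{k_j}^\top$ are thus independent and Haar. Each lies within $L^{-\alpha}$ of $I$ with probability at least $cL^{-1/12}$. One of them does so, except with probability $Ce^{-cL^{1/12}}$.

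The matrix $Q'_{k_j}$ is the orthogonal factor of $G_{k_j,k_{j+1}}^{-1}Q'_{k_{j+1}}$. Here $Q'_{k_{j+1}}$ is Haar and independent of $R_j$ and $G_{k_j,k_{j+1}}$. By Lemma 13, except with probability $CJ/\ell$, every $Q'_{k_j}$ is within $Ce^{-b\ell/4}$ of $\tilde Q_j$ up to a sign matrix. The minimum of $\varrho(q_k)$ is then at most $CL^{-\alpha}$.

Finally, $\max_{k<2L}\Gamma_k^2\le L^\alpha$ except with probability $C/L$. These three estimates give the second bound. □

**Proposition 15.** *Let $\gamma>0$.*

*(i) Almost surely there is an infinite sequence of kicks with $\mathcal E(q)<\infty$ and $\sup_k(\varrho(G^q_k)-\gamma k)<\infty$.*

*(ii) For each integer $S\ge0$ there are kicks $q_0,\dots,q_{S-1}$ with*

$$G_S^q=I,\qquad\mathcal E(q)=O_P(1),\qquad\max_{k\le S}\big(\varrho(G_k^q)-\gamma k\big)=O_P(1).$$

*Proof.* Let $\bar\varrho:=\mathbb E\varrho(g_0)$, and fix $\eta\in(0,1/6]$ with $8\eta\bar\varrho\le\gamma$. Define $t_0:=0$, $L_j:=\lfloor\eta t_j\rfloor+1$ and $t_{j+1}:=t_j+2L_j$. These sequences grow geometrically.

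(i) Apply Lemma 14 on each block $[t_j,t_{j+1})$, and let $M_j$ be the kicked product over the block. The total energy is finite by the Borel–Cantelli lemma. Moreover,

$$\varrho(G^q_{t_j})\le\sum_{i<j}\varrho(M_i),\qquad\mathbb E\sum_{i<j}\varrho(M_i)\le C\sqrt{t_j}.$$

By Markov's inequality and Borel–Cantelli, this sum is $o(t_j)$ almost surely. For $t_j\le k\le t_{j+1}$, the strong law of large numbers gives

$$\varrho(G_k^q)\le\varrho(G^q_{t_j})+\sum_{t_j\le l<t_{j+1}}\varrho(g_l)+C=(2\eta\bar\varrho+o(1))\,t_j.$$

This proves (i).

(ii) For bounded $S$, a single kick at the last step suffices. For large $S$, let $t$ be the largest $t_j\le(1-\eta)S$, so that $\eta S\le S-t\le3\eta S+2$. Use the kicks of (i) before $t$. The singular value decomposition gives $G_t^q=Re^mR'$, with rotations $R,R'$ and a diagonal matrix $m=O_P(\sqrt S)$.

Set $L:=\lfloor(S-1-t)/2\rfloor$ and write

$$G_{t,t+L}=Qe^\Lambda W,\qquad G_{t+L,S-1}^{-1}=Q'e^{\Lambda'}W',\qquad v:=\frac{\Lambda'-\Lambda-m}L.$$

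The lengths of the two stretches differ by at most one, so $v=O_P(S^{-1/2})$.

On $[t,t+L)$ use the kicks of Lemma 12 for this $v$. They change the product over that stretch to $Qe^{\Lambda+Lv}W^v$. The bound in Lemma 12 is uniform in $v$, so $\varrho(W^v)=O_P(1)$ although $v$ depends on the noise. Multiply the kick at time $t$ on the right by $(W^v)^{-1}R^\top$, and set $q_{t+L}:=Q'Q^\top$. Then

$$G_{S-1}^q=(W')^{-1}e^{-\Lambda'}e^{\Lambda+Lv}e^mR'=(W')^{-1}R'.$$

The last kick $q_{S-1}:=g_{S-1}^{-1}R'^\top W'$ gives $G_S^q=I$.

The kicks at the three deterministic times $t$, $t+L$ and $S-1$ have energy $O_P(1)$. The other new kicks have total energy at most $|v|^2\sum_{k<S}\Gamma_k^2=O_P(1)$. For $t\le k\le S$, subadditivity gives

$$\varrho(G_k^q)\le O_P(\sqrt S)+\sum_{t\le l<S}\varrho(g_l)\le3\eta\bar\varrho S+O_P(\sqrt S).$$

Since $k\ge S/2-2$ and $3\eta\bar\varrho\le3\gamma/8$, this is at most $\gamma k$ for all such $k$ with probability tending to one. □

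## C PROOFS OF THE MAIN RESULTS

For a frame $O$ at $x$, let $\psi_O(y):=2O^\top y/(1+\langle x,y\rangle)$ be the stereographic chart, applied token by token. It maps $x$ to $0$, and its derivative there is $O^\top$.

### C.1 CROSSING THE INTERMEDIATE LAYERS

**Proposition 16.** *Fix a frame $O$ at $x_0$. For $T\ge\frac12$ there are an update $h$ on $[0,T]$ and a variable $\Theta_T=O_P(1)$ such that $\|h\|\le\Theta_T$ and, for every $N$, the map $\Psi:=\psi_O\circ\Phi_T^h\circ\psi_O^{-1}$ satisfies*

$$\Psi(0)=0,\qquad\|D\Psi(z)-I\|\le\Theta_T\|z\|\quad\text{for }\|z\|\le1/\Theta_T.$$

*Proof.* Write $T=2S+\tau$ with $S$ an integer and $\tau\in[\frac12,\frac52)$. Set $\gamma:=(2\mu^\perp-\mu^\parallel)/5$, which is positive by (7).

*The two halves.* On $[0,S]$, follow the one-token trajectory and the parallel frame started from $(x_0,O)$. Apply Proposition 15(ii) to each block, using the same kicks for both if $s=0$. Realize the kicks on successive unit intervals by Lemma 11(ii). The squared cost is at most a constant times the sum of the two energies, so it is $O_P(1)$. The trajectory is unchanged, and in the parallel frame the blocks at time $S$ are exactly $e^{-\mu^\bullet S}I$.

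On $[T-S,T]$, do the same for the inverse flow, started from $(x_0,O)$ at depth $T$. This is possible by Lemmas 8(iii), 10 and 11. The inverse flow from $T$ to $T-S$ then also has blocks $e^{-\mu^\bullet S}I$.

*The junction.* We now have a point and frame at depth $S$, and another at depth $S+\tau$. Join the two points by Lemma 11(i). Then use Lemma 11(ii) to make both blocks over this interval equal to $I$ in the two frames. By Lemma 8(i), the cost is bounded by a fixed function of $\mathsf R_S$. Hence $\|h\|=O_P(1)$.

*The linear parts.* Index the depths $0,1,\dots,S,S+\tau,\dots,T$ by $k=0,\dots,2S+1$, and put $\hat k:=\min(k,2S+1-k)$. Let $f_k$ be the updated flow from the $k$-th of these depths to the next, written in the charts of the corresponding frames. Then $f_k(0)=0$ and $\Psi=f_{2S}\circ\dots\circ f_0$.

Set $A_k:=Df_{k-1}(0)\cdots Df_0(0)$. For $k\le S$, this is the linearization of the forward flow after $\hat k$ steps. For $k>S$, the scalar factors of the two halves cancel, and $A_k$ is the linearization of the inverse flow after $\hat k$ steps. In particular $A_0=A_{2S+1}=I$. By (6) and Proposition 15(ii), uniformly in $k$ and $N$,

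$$\|A_k\|\le O_P(1)\,e^{-(\mu^\perp-\gamma)\hat k},\qquad\|A_{k+1}^{-1}\|\le O_P(1)\,e^{(\mu^\parallel+\gamma)\hat k}.$$

*The nonlinear errors.* By Lemma 8(i), there is $M_k\ge1$ such that $f_k$ is defined on $\{\|z\|\le1/M_k\}$ and has second derivative at most $M_k$ there. We may take $\log M_k=C(\mathsf R_t+\|h\|)^3$, where $t$ is the $k$-th depth. Since $\mathsf R_t$ has all moments, a union bound gives $M_k\le O_P(1)e^{\gamma\hat k}$ uniformly in $k$. By the choice of $\gamma$,

$$\epsilon_k:=M_k\big(\|A_k\|+\|A_{k+1}^{-1}\|\,\|A_k\|^2\big)\le O_P(1)\,e^{-\gamma\hat k},\qquad\mathsf S:=\sum_k\epsilon_k=O_P(1).$$

The maps $\tilde f_k:=A_{k+1}^{-1}\circ f_k\circ A_k$ also compose to $\Psi$. Each fixes $0$ and satisfies $\|D\tilde f_k(w)-I\|\le\epsilon_k\|w\|$ for $\|w\|\le1/\epsilon_k$.

Let $\|z\|\le1/(4\mathsf S)$, $w_0:=z$ and $w_{k+1}:=\tilde f_k(w_k)$. Since $\|w_{k+1}\|\le\|w_k\|(1+\epsilon_k\|w_k\|)$, induction gives $\|w_k\|\le e^{2\mathsf S\|z\|}\|z\|\le2\|z\|$. The chain rule then yields

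$$\|D\Psi(z)-I\|\le\prod_k(1+2\epsilon_k\|z\|)-1\le4\mathsf S\|z\|.$$

Take $\Theta_T:=\max(4\mathsf S,\|h\|)$. □

*Proof of Theorem 1.* The variable $\mathsf D_T$ is measurable, because continuity in $h$ lets us take the infimum over a countable dense set of updates.

Choose $x_0$ with $-x_0\notin K$, a frame $O$ at $x_0$, and a compact neighbourhood $K'$ of $K$ avoiding $-x_0$. Let $C_r\in\mathcal T$ be the time-one map for $U=0$ and the constant function $f\equiv\log(1/r)\,x_0$. The angle $\vartheta$ from $x_0$ satisfies $\dot\vartheta=-\log(1/r)\sin\vartheta$, so $C_r$ is the dilation $z\mapsto rz$ in the chart $\psi_O$.

Let $\theta\le\frac14$. On $[0,\theta]$ use the update of Lemma 8(iv) for $C_r$, and on $[T-\theta,T]$ use the one for $F\circ C_r^{-1}$. In between use Proposition 16. Then

$$\Phi^h_T=\big(\Phi^h_{T-\theta,T}\circ C_r\big)\circ\big(C_r^{-1}\circ\Phi^h_{\theta,T-\theta}\circ C_r\big)\circ\big(C_r^{-1}\circ\Phi^h_{0,\theta}\big).$$

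Choose $R_0$ such that $\mathbb P(\Theta_{T'}>R_0)\le\delta/2$ for all $T'\ge\frac12$. In the chart, the middle factor is $z\mapsto\Psi(rz)/r$, and $\psi_O(K')$ is bounded. On the event $\Theta_{T-2\theta}\le R_0$, and for small $r$, this factor is within $C_{K'}R_0r$ of the identity in $\|\cdot\|_{K'}$.

For fixed $r$, the outer factors converge in probability to $F$ and to the identity in $\|\cdot\|_{\mathbb S}$ as $\theta\downarrow0$. Their laws do not depend on $T$. The first two derivatives of $F$ are bounded uniformly in $N$. We may therefore choose first $r$ and then $\theta$, independently of $T$, so that with probability at least $1-\delta$ both $\Theta_{T-2\theta}\le R_0$ and $\|\Phi_T^h-F\|_K<\varepsilon$. The two end blocks have a deterministic cost independent of $T$, which completes the proof. □

*Proof of Proposition 4.* Use the kicks of Proposition 15(i) for both blocks, with the same $\gamma$ as above. Delete all kicks before a large time $k_0$. For $k\ge k_0$ this multiplies $G_k^q$ on the right by a fixed matrix, so the growth bound persists. The remaining energy tends to zero as $k_0\to\infty$.

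Lemma 11(ii) thus gives an update of cost less than $\varepsilon$ that preserves $\phi^0_t(x_0)$. The estimates of Proposition 16 hold on the half-line with $\hat k=k$, and $\mathsf S<\infty$ almost surely. If $\|z\|\le1/(4\mathsf S)$, its image at depth $k$ has norm at most $2\|A_k\|\|z\|$. Between integer depths, distances grow by a factor of at most $CM_k$. Since $M_k\|A_k\|$ decays exponentially, the claim follows. □

### C.2 FITTING DATASETS

**Lemma 17.** *If $\varphi$ is not affine and $s>0$, every admissible dataset is $\varepsilon$-fitted by some $F\in\mathcal T$.*

*Proof.* Call a tuple of points *generic* if no two are equal or antipodal. A Lipschitz function that is not affine is not a polynomial, so infinitely many $k_j$ are positive. Let $x_1,\dots,x_p$ be generic and $j\ge p-1$. The homogeneous polynomial

$$\langle x,x_1\rangle^{j-p+1}\prod_{l\ge2}\langle x,P_{x_l}x_1\rangle$$

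of degree $j$ vanishes at $x_2,\dots,x_p$ but not at $x_1$. MLP fields can therefore prescribe arbitrary tangent velocities at any generic tuple.

We apply three flows, each for a time short enough to preserve the open conditions already achieved. We use that a vector space is not a finite union of proper subspaces.

First, choose a constant $f$ that is parallel to no token. Its flow removes all antipodal pairs from the dataset, since the sum of such a pair has velocity $2P_xf\ne0$.

Second, make the barycenters of the prompts distinct. For distinct empirical measures $\nu,\nu'$, the linear map $f\mapsto\int P_xf(x)\,d(\nu-\nu')(x)$ is nonzero by the interpolation property. Some $f$ makes it nonzero for all pairs of prompts at once.

Third, separate the tokens shared by different prompts. For such a token, the softmax averages in the two prompts differ at $H=0$, and hence near $H=0$. The difference of its two velocities is thus a nonzero linear function of $U$. Some $U$ makes all these differences nonzero.

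After identifying repetitions within each prompt, the tokens now form a generic tuple. Generic tuples form a dense open set, which is connected because $d\ge3$. On this set the orbits of the group of MLP flows are open, so the whole set lies in one orbit. We can therefore move the tokens to a generic tuple within $\varepsilon$ of the labels. □

*Proof of Corollary 3.* Apply Lemma 17 and then Theorem 1, each with accuracy $\varepsilon/2$, taking for $K$ the finite set of input tokens. □

## D PROOF OF THE FORWARD-ONLY THRESHOLDS

In this appendix constants may depend on the task. Let $X_t$ be the $N$ points under the initial network, $\mathcal L$ their generator, and $u_{ij}:=1-\langle X^i,X^j\rangle$. We use three facts from Anonymous (2026, Lemmas 16 and 20 and Appendix C.2).

1. Distinct points do not collide in finite time.
2. If $\lambda<0$, there are $p,\eta,c_0>0$ such that $V_p:=\sum_{i<j}u_{ij}^p$ satisfies $\mathcal LV_p\le-c_0V_p$ on $\{V_p\le\eta\}$.
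3. If $\lambda>0$, there are $p,\eta,c_0>0$ such that $\mathcal Lu_{ij}^{-p}\le-c_0u_{ij}^{-p}$ on $\{0<u_{ij}<\eta\}$, whatever the positions of the other points.

These facts are stated there for the token task. The prompt task is the same system without attention and with kernel $\kappa(r)+sr$ (Anonymous, 2026, Lemma 28), whose transverse exponent is $\lambda^\parallel$. The proofs use only the $C^2$ regularity of the kernel and its expansion at $1$, so they cover this case too. The passage from local drift inequalities to global estimates is in the spirit of Baxendale (1991).

Let $h$ be forward-only with $\|h\|\le R$. Girsanov's theorem and the Cauchy–Schwarz inequality give, for every measurable set $\mathcal A$ of trajectories,

$$\mathbb P(X^h\in\mathcal A)^2\le e^{R^2}\,\mathbb P(X\in\mathcal A).\tag{9}$$

*Proof of Theorem 6(i).* The third fact gives $\mathcal Lu_{ij}^{-p}\le-c_0u_{ij}^{-p}+C$ wherever $u_{ij}>0$. Hence $\sup_t\mathbb E\,u_{ij}(X_t)^{-p}<\infty$. There is therefore a compact set $\mathcal K$ of configurations with distinct points such that $\mathbb P(X_t\in\mathcal K)\ge3/4$ for all $t$.

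By Lemma 17 and compactness, there are finitely many targets such that each point of $\mathcal K$ is mapped within $\varepsilon/2$ of the labels by one of them. By Lemma 8(iv), for a small fixed $\theta\le1$ each of these targets is realized on an interval of length $\theta$, within $\varepsilon/2$, with probability at least $3/4$.

Leave the network unchanged up to depth $T-\theta$, and then select the target according to $X_{T-\theta}$. This update is forward-only and its cost is bounded independently of $T$. By independence of the increments, it succeeds with probability at least $9/16$. □

*Proof of Theorem 6(ii).* Decrease $\eta$ so that every configuration fitting the labels has $V_p>\eta$. Set $\tau_0':=0$ and

$$\tau_k:=\inf\{t\ge\tau'_{k-1}:V_p(X_t)\le\eta/4\},\qquad\tau_k':=\inf\{t\ge\tau_k:V_p(X_t)\ge\eta\}.$$

Every configuration has a neighbourhood that some dilation $C_r$, with a suitable center, maps into $\{V_p<\eta/8\}$. Lemma 8(iv), inequality (9) and compactness give $\inf_X\mathbb P_X(\tau_1\le1)>0$. By the Markov property, $\sup_X\mathbb E_Xe^{c\tau_1}\le2$ for some $c\in(0,c_0]$.

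Between $\tau_k$ and $\tau'_k$, the process $e^{ct}V_p(X_t)$ is a nonnegative supermartingale. On $\{\tau_k<\infty\}$, optional stopping gives

$$\mathbb E\big[e^{c(\tau_k'-\tau_k)};\ \tau_k'<\infty\,\big|\,\mathcal F_{\tau_k}\big]\le\tfrac14.$$

By induction, $\mathbb E[e^{c\tau_k};\tau_k<\infty]\le2^{2-k}$. If $V_p(X_T)>\eta$, then $T<\tau_k<\infty$ for some $k$, almost surely. Therefore

$$\mathbb P\big(V_p(X_T)>\eta\big)\le e^{-cT}\sum_{k\ge1}2^{2-k}=4e^{-cT}.$$

If a forward-only update of cost at most $R$ fits the task with probability at least $1/2$, then (9) gives $\frac14\le4e^{R^2-cT}$. This is the stated bound. □
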